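\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}[section]
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1:} }{\hfill$\Box$\par\medskip}

\newcommand{\True}{\mathit{True}}
\newcommand{\False}{\mathit{False}}
\newcommand{\EQ}{\mathit{EQ}}
\newcommand{\ER}{\mathit{ER}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\ans}{\mathit{ans}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\ex}[2]{\langle #1 ; #2 \rangle}
\newcommand{\task}[2]{[#1 \Rightarrow #2]}

\begin{document}

\title{Universal Quantifiers with Existential Import\\
and the Completeness of SLD-Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Komara proved that SLD-resolution is complete for existential conjunctive
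queries, with existentially quantified systems of equations as answers. We
extend this theorem to queries and clause bodies that contain nested
implications, while keeping classical logical consequence as the standard of
correctness. Implications enter through the quantifier ``there is a $G$, and
every $G$ is a $Q$'', where $G$ is free of disjunction. The program must be
consistent with the free equality axioms, which is automatic when its heads are
atoms. Then, under every computation method, each correct answer is covered by
a single computed answer. We also show that a quantifier defined by a relational
sentence without equality can be added to both heads and bodies without loss of
the disjunction property exactly when it commutes with finite direct products.
Every such quantifier defined by a satisfiable Boolean combination of
existential sentences is already expressible in our language.
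\end{abstract}

\section{Introduction}

The completeness theorem for SLD-resolution says that each correct answer is
covered by the result of one computation, however the atoms are selected. This
property usually fails in classical logic once a query may contain an
implication. We describe a language with arbitrarily nested implications in which
it holds, and we examine how much further such a language could go.

Our starting point is the formalism of Komara \cite{Komara}. There a query is
built from atoms and equations by $\wedge$ and $\exists$, and a program $P$
consists of clauses $A\leftarrow Q$, where $A$ is an atom. An answer $E$ is a
consistent query without atoms. It is correct for $Q$ if
$P^*\models E\to Q$, where $P^*$ is $P$ together with the free equality axioms.
The main theorem of \cite{Komara} states that every computation method,
sequential or parallel, computes an answer more general than $E$.

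Richer queries have been studied extensively. Hereditary Harrop formulas
\cite{MNPS} allow $\forall$ and $\to$ in queries, and complete procedures for
them are known without constraints \cite{Nad93} and with constraints \cite{LNR}.
These procedures are complete for \emph{intuitionistic} provability. Classical
and intuitionistic provability agree when queries and bodies are positive, that
is, built by $\wedge$, $\vee$, $\exists$ and $\forall$ (see \cite{Orevkov},
\cite[Theorem~5]{Nad00} and \cite{Negri}). Nadathur's classification in
\cite{Nad00} is exhaustive as long as one asks only which sequent rules a proof
uses. Just one of his four classes allows implication in queries, and that class
forbids it in programs. Other approaches weaken the conclusion to a finite
disjunction of computed answers \cite{Maher}, or replace the program by its
completion \cite{LT}.

There are two obstacles to admitting implication while keeping both classical
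consequence and single answers.
\begin{enumerate}
\item[(a)] A classical proof may argue by cases. The atom $r$ follows from
\[ r\leftarrow(\exists x)p(x),\qquad r\leftarrow(\forall x)(p(x)\to q(x)), \]
although neither body does. No sound procedure can prove $r$ by choosing one
clause and proving its body.
\item[(b)] Least models disappear. Take the constants $a,b$ and the program
\[ p(a),\qquad q(a),\qquad
   r\leftarrow(\exists x)p(x)\wedge(\forall x)(p(x)\to q(x)). \]
Both $\{p(a),q(a),r\}$ and $\{p(a),p(b),q(a)\}$ are Herbrand models, but their
intersection is not. The fixpoint argument of \cite{Komara} therefore does not
apply.
\end{enumerate}

We show that the first obstacle is removed if the universal quantifier has
existential import, as it does in (b), and that the second does not prevent
completeness. We add to the queries both disjunction and the quantifier
\[ (\forall x:G)\,Q\ \equiv\ (\exists x)G\wedge(\forall x)(G\to Q). \]
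The range $G$ may contain equations, recursively defined predicates, existential
quantifiers and further quantifiers of the same kind, but no disjunction. To
solve this query we solve $(\exists x)G$, and we solve $Q$ for a new constant
under the assumption $G$. We also allow equations and quantifiers in the heads
of clauses.

The resulting procedure is sound (Theorem~\ref{th:sound}). Our main result
(Theorem~\ref{th:compl}) is that, if $P^*$ is consistent, every computation
method covers every classically correct answer by one computed answer. Answers
remain existentially quantified systems of equations in the original language.
Komara's theorem is a special case, and the restriction to positive queries in
the classical results above is lifted.

Theorem~\ref{th:limit} goes in the opposite direction. It determines which
quantifiers, defined by relational sentences without equality, can be added to
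both heads and bodies without bringing back obstacle (a). They are the ones that
commute with finite direct products. For satisfiable Boolean combinations of
existential sentences, this leaves nothing outside our language. For sentences
with more quantifier alternation some quantifiers do remain, and we give no
procedure for them.

The quantifier itself is not new. Our ranges are the $h$-formulas of Palyutin
\cite{Palyutin}, which come from the model theory of reduced products (see
\cite[Section~2.3]{FGT}). The case in which the range is a single binary atom
occurs in Horn description logics \cite{NNS,JPWZ}. Local assumptions and scoped
constants come from \cite{MNPS,Nad93,Miller92}, and the use of a decreasing index
follows \cite{Komara}. To our knowledge, the classical completeness theorem for
this language and the characterization in Theorem~\ref{th:limit} are new.

\section{Notation and Definitions}

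\paragraph{Syntax}
Fix a countable first order language $L$ with at least one constant. An
\emph{atom} has the form $p(\ov s)$, where $p$ is not the equality symbol. A
\emph{prime formula}, denoted by $\alpha$, is an atom or an equation. Overlined
letters denote tuples, and $\ov s=\ov t$ is the conjunction of the equations
$s_i=t_i$. The empty conjunction is $\True$. We write $\equiv$ for syntactic
identity and $\vars(F)$ for the set of free variables of $F$. Formulas that differ
only in the names of bound symbols are identified. The result of substituting $t$
for $x$ in $F$, avoiding capture, is $F_x[t]$, or simply $F[t]$.

The \emph{restricted quantifier} $(\forall x:G)F$ abbreviates
$(\exists x)G\wedge(\forall x)(G\to F)$. The \emph{size} of a formula is the
number of its connectives and quantifiers after this abbreviation is unfolded.

The theory $\EQ$ of \emph{free equality} consists of the universal closures of
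the following formulas over $L$:
\begin{enumerate}
\item[(a)] $f(\ov x)=f(\ov y)\leftrightarrow\ov x=\ov y$;
\item[(b)] $f(\ov x)\neq g(\ov y)$, for distinct $f$ and $g$;
\item[(c)] $x\neq t$, where $x$ is a proper subterm of $t$.
\end{enumerate}
The set $\ER$ of \emph{equality rules} consists of the universal closures of
\begin{gather*}
x=x\leftarrow\True,\qquad y=x\leftarrow x=y,\qquad
x=z\leftarrow x=y\wedge y=z,\\
f(\ov x)=f(\ov y)\leftarrow\ov x=\ov y,\qquad
x_i=y_i\leftarrow f(\ov x)=f(\ov y),\qquad
p(\ov y)\leftarrow p(\ov x)\wedge\ov x=\ov y,
\end{gather*}
for $f$ and $p$ in $L$.

\paragraph{Semantics}
The sign $\models$ denotes classical truth and consequence, with equality read as
identity and free variables read universally. Thus $\EQ\models\ER$. The sign
$\vdash_i$ denotes provability in intuitionistic predicate logic, with $=$
treated as an ordinary predicate symbol. We use only its natural deduction rules
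and its soundness for Kripke models \cite{vD}.

\paragraph{Logic programs and queries}
\emph{Guards} $G$, \emph{queries} $Q$ and \emph{clauses} $D$ are generated by
\begin{align*}
G&::=\True\mid\alpha\mid G\wedge G\mid(\exists x)G\mid(\forall x:G)G,\\
Q&::=\True\mid\False\mid\alpha\mid Q\wedge Q\mid Q\vee Q\mid(\exists x)Q
     \mid(\forall x:G)Q,\\
D&::=\True\mid\alpha\mid D\wedge D\mid Q\to D\mid(\exists x)D\mid(\forall x)D.
\end{align*}
Every guard is a query and, when unfolded, also a clause. The ordinary universal
quantifier is available as $(\forall x:\True)$. Restricted quantifiers over tuples
are available too, since $(\forall x,y:G)Q$ is equivalent to
$(\forall x:(\exists y)G)(\forall y:G)Q$.

A \emph{program} $P$ is a finite set of closed clauses over $L$. We put
$P^*=P\cup\EQ$, and call $P$ \emph{consistent} if $P^*$ has a model. A program is
\emph{plain} if it consists of universal closures of formulas $A\leftarrow Q$,
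with $A$ an atom. Plain programs are consistent: take the Herbrand universe and
make all atoms true. The programs of \cite{Komara} are the plain programs without
disjunctions and restricted quantifiers.

\section{Declarative Semantics}

This section defines correct answers, supplies a replacement for the least
Herbrand model, and examines possible extensions of the language.

\paragraph{Answers}
An \emph{$\mathcal E$-formula} is built from $\True$, $\False$ and equations over
$L$ by $\wedge$ and $\exists$. An \emph{answer} is an $\mathcal E$-formula that
is satisfiable in a model of $\EQ$. An answer $E'$ is \emph{more general} than
$E$ if $\EQ\models E\to E'$. An answer $E$ is \emph{correct} for $P\cup\{Q\}$ if
$P^*\models E\to Q$. In \cite{Komara} an answer may moreover constrain only the
variables of $Q$. Our computed answers have this property, and we need not
assume it of correct answers.

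Let $E$ be an answer, and let $\ov x$ list the free variables of $E$ and $Q$.
Moving the quantifiers of $E$ to the front and unifying its equations (see
\cite{Komara}), we obtain terms $\ov s$ in new variables $\ov z$ such that
\begin{equation}\label{eq:param}
\EQ\models E\leftrightarrow(\exists\ov z)(\ov x=\ov s).
\end{equation}
Hence $E$ is correct for $P\cup\{Q\}$ iff $P^*\models Q_{\ov x}[\ov s]$.

\paragraph{The canonical model}
Although a program need not have a least model, one model decides all queries.

\begin{proposition}\label{pr:canon}
For every consistent program $P$ there is a model $M_P$ of $P^*$ such that the
following are equivalent for every query $Q$ over $L$:
\begin{enumerate}
\item[(a)] $P^*\models Q$;
\item[(b)] $M_P\models Q$;
\item[(c)] $P\cup\ER\vdash_i Q$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{ap:canon}. For positive queries and bodies, the
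equivalence of (a) and (c) is a version with equality of
\cite[Theorem~5]{Nad00}.

\paragraph{The disjunction property}
For the rest of this section, let $L$ have infinitely many predicate symbols of
each arity. Let $\varphi$ be a sentence in the predicate symbols
$r_1,\dots,r_k$, without equality, constants or function symbols. We regard
$\varphi$ as a quantifier. An \emph{application} $\varphi[F_1,\dots,F_k]$ is
obtained by fixing $d\geq1$, replacing each variable of $\varphi$ by a $d$-tuple
of new variables, and replacing each $r_j$ by a formula $F_j$ in the
corresponding tuples. The $F_j$ may have further free variables.

Let $K_\varphi$ be the least class of formulas that contains $\True$ and the
prime formulas and is closed under $\wedge$, $\exists$, the restricted quantifier
and applications of $\varphi$. We say that $K_\varphi$ has the \emph{disjunction
property} if
\[ P^*\models B_1\vee\dots\vee B_m\quad\text{implies}\quad
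   P^*\models B_i\ \text{for some $i$}, \]
whenever $B_1,\dots,B_m\in K_\varphi$ are closed, $m\geq1$, and $P$ is a finite
set of universal closures of formulas $H\leftarrow B$ with $H,B\in K_\varphi$.

Any sound and complete procedure that solves an atom by solving the body of one
clause needs this property. Indeed, add the clauses $r\leftarrow B_i$ with $r$
new. Then $r$ is a consequence, so some $B_i$ is solved, and so $B_i$ follows
from the enlarged program. Making $r$ true shows that $P^*\models B_i$.

Call $\varphi$ \emph{multiplicative} if, for all structures $M$ and $N$,
\[ M\times N\models\varphi\quad\text{iff}\quad
   M\models\varphi\ \text{and}\ N\models\varphi. \]

\begin{theorem}\label{th:limit}
Let $\varphi$ be a relational sentence without equality.
\begin{enumerate}
\item[(a)] $K_\varphi$ has the disjunction property iff $\varphi$ is
multiplicative.
\item[(b)] If $\varphi$ is a satisfiable Boolean combination of existential
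sentences, then $K_\varphi$ has the disjunction property iff $\varphi$ is
equivalent to a guard in $r_1,\dots,r_k$ without equality.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:limit}. Part (b) covers the propositional
connectives and the quantifiers defined from unary predicates, provided they are
not identically false. An example after the proof shows that its assumption on
the form of $\varphi$ cannot be dropped.

\section{Operational Semantics}

As in \cite{Komara}, a computation alternates reduction and rewriting. The new
feature is that each pending atom carries the assumptions under which it is to be
solved.

Fix infinitely many \emph{auxiliary} function symbols of each arity, including
constants, outside $L$. They may occur in the formulas that arise during a
computation. The program, the initial query, the answers, $\EQ$ and $\ER$ are
always over $L$.

\paragraph{Contexts}
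A \emph{rule} is a formula $(\forall\ov u)(\alpha\leftarrow B)$, where $B$ is a
query. It may have free variables. A \emph{context} $\Gamma$ is a finite set of
rules. It is \emph{equational} if the head $\alpha$ of one of its rules is an
equation. We put $\Gamma^+=\Gamma\cup\ER$ if $\Gamma$ is equational, and
$\Gamma^+=\Gamma\cup\{(\forall x)(x=x\leftarrow\True)\}$ otherwise.

Skolemization turns the clause $(\forall\ov u)(B\to D)$ into a context
$R(D;\ov u;B)$:
\begin{align*}
R(\True;\ov u;B)&=\emptyset,\\
R(\alpha;\ov u;B)&=\{(\forall\ov u)(\alpha\leftarrow B)\},\\
R(D_1\wedge D_2;\ov u;B)&=R(D_1;\ov u;B)\cup R(D_2;\ov u;B),\\
R(Q\to D;\ov u;B)&=R(D;\ov u;B\wedge Q),\\
R((\forall x)D;\ov u;B)&=R(D;\ov u,x;B),\\
R((\exists x)D;\ov u;B)&=R(D_x[f(\ov u)];\ov u;B).
\end{align*}
Here $x$ is neither in $\ov u$ nor free in $B$, and we write $Q$ for
$\True\wedge Q$. Each use of the last line introduces a new auxiliary symbol $f$,
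called a \emph{Skolem symbol} of the context. We write $R(D)$ when $\ov u$ is
empty and $B\equiv\True$, and $R(P)$ for $R(\bigwedge P)$.

\paragraph{States}
A \emph{task} is an expression $\task{\Gamma}{Q}$ in which $Q$ is an atom, a
disjunction or, if $\Gamma$ is equational, an equation. It stands for the formula
$\bigwedge\Gamma\to Q$. \emph{States} are generated by
\[ S::=\True\mid\False\mid s=t\mid\task{\Gamma}{Q}\mid S\wedge S
       \mid(\exists x)S\mid(\forall f)S. \]
The quantifier $(\forall f)$ binds an auxiliary symbol and ranges over all
functions of its arity. The \emph{parts} of a state are the states from which it
is built in this grammar. In particular, a task has no proper parts.

The \emph{expansion} $\ex{\Gamma}{Q}$ is the state defined as follows. It is
$\task{\Gamma}{Q}$ whenever this expression is a task. It is $Q$ if $Q$ is $\True$
or $\False$, or if $Q$ is an equation and $\Gamma$ is not equational. In the
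remaining cases,
\begin{align*}
\ex{\Gamma}{Q_1\wedge Q_2}&\equiv\ex{\Gamma}{Q_1}\wedge\ex{\Gamma}{Q_2},\\
\ex{\Gamma}{(\exists x)Q}&\equiv(\exists x)\ex{\Gamma}{Q},\\
\ex{\Gamma}{(\forall x:G)Q}&\equiv\ex{\Gamma}{(\exists x)G}\wedge
  (\forall c)(\forall\ov f)\ex{\Gamma\cup R(G_x[c])}{Q_x[c]}.
\end{align*}
Here $x$ is not free in $\Gamma$, $c$ is a new auxiliary constant, and $\ov f$
lists the Skolem symbols of $R(G_x[c])$. The recursion is on the size of the
query. Both $R$ and expansion commute with substitution for free variables.

The \emph{initial state} of $P\cup\{Q\}$ is $(\forall\ov f)\ex{R(P)}{Q}$, where
$\ov f$ lists the Skolem symbols of $R(P)$.

\paragraph{Reduction and rewriting}
The \emph{reductions} of $\task{\Gamma}{Q_1\vee Q_2}$ are $\ex{\Gamma}{Q_1}$ and
$\ex{\Gamma}{Q_2}$. The reductions of $\task{\Gamma}{p(\ov s)}$, where $p$ may now
be the equality symbol, are the states
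\[ (\exists\ov u)\bigl(\ov s=\ov t\wedge\ex{\Gamma}{B}\bigr), \]
where $(\forall\ov u)(p(\ov t)\leftarrow B)\in\Gamma^+$ and no variable of $\ov u$
is free in the task. The equations $\ov s=\ov t$ are not tasks.

A \emph{rewriting step} replaces a part of a state in one of the following ways.
\begin{enumerate}
\item[(1)] Replace $f(\ov s)=f(\ov t)$ by $\ov s=\ov t$, or $x=x$ by $\True$, or
$t=x$ by $x=t$.
\item[(2)] Replace by $\False$ an equation whose sides are not unifiable, or a
state that has $\False$ as a part.
\item[(3)] If $x$ does not occur in $t$, replace $x=t\wedge S$ by
$x=t\wedge S_x[t]$, or $(\exists x)(x=t\wedge S)$ by $S_x[t]$.
\item[(4)] Use, in either direction, the associativity or commutativity of
$\wedge$, the law $\True\wedge S\leftrightarrow S$, the exchange of adjacent
existential quantifiers, or, for $x\notin\vars(S)$, one of the laws
$(\exists x)S\leftrightarrow S$ and
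$((\exists x)S')\wedge S\leftrightarrow(\exists x)(S'\wedge S)$.
\end{enumerate}

A \emph{computation method} $\mathcal R$ selects a nonempty set of task
occurrences in each state that has a task. Once each selected task has been
replaced by one of its reductions, $\mathcal R$ applies finitely many rewriting
steps, possibly none. The result is a \emph{resolvent} of the state via
$\mathcal R$. The decisions of $\mathcal R$ may depend on the whole preceding
computation. The choice of reductions is nondeterministic.

\paragraph{Solved form}
Let $S$ be a state without tasks and without free auxiliary symbols. We extract an
answer from it by a first order form of unification under a mixed prefix
\cite{Miller92,Nad93}.
\begin{enumerate}
\item[(a)] Rename the bound variables and auxiliary symbols so that they differ
from one another and from the free variables $\ov x$ of $S$.
\item[(b)] Fail if $\False$ occurs in $S$ or if the set of all equations of $S$ is
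not unifiable. Auxiliary symbols count as ordinary function symbols here.
Otherwise take a most general unifier $\theta$ that maps all variables of $S$ to
terms in new variables $\ov v$.
\item[(c)] Fail if some $y\theta$ contains an auxiliary symbol $f$ although $y$ is
not bound by a quantifier within the scope of $(\forall f)$. Otherwise return
\[ \ans(S)\equiv(\exists\ov v)(\ov x=\ov x\theta). \]
\end{enumerate}
By (c), the terms $\ov x\theta$ are over $L$. Hence $\ans(S)$ is an answer.

An \emph{SLD-refutation} of $P\cup\{Q\}$ via $\mathcal R$ is a sequence
$S_0,\dots,S_m$ such that $S_0$ is the initial state, each $S_{j+1}$ is a
resolvent of $S_j$ via $\mathcal R$, $S_m$ has no tasks, and $\ans(S_m)$ is
defined. We call $\ans(S_m)$ an \emph{$\mathcal R$-computed answer}. Note that
neither reduction nor rewriting creates free auxiliary symbols.

\begin{example}\rm
Let $P$ consist of the universal closures of $p(u,h(u))$ and
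$q(v)\leftarrow p(a,v)$, and put $\Gamma=R(P)$. The query
$(\forall y:p(x,y))\,q(y)$ has the initial state
\[ (\exists y)\task{\Gamma}{p(x,y)}\wedge
   (\forall c)\task{\Gamma\cup\{p(x,c)\leftarrow\True\}}{q(c)}. \]
Reduce the first task by the first clause. Reduce the second task by the second
clause and then by the local assumption. Apart from conjuncts $\True$, the result
is
\[ (\exists y)(\exists u)(x=u\wedge y=h(u))\wedge
   (\forall c)(\exists v)(c=v\wedge a=x\wedge v=c), \]
and the computed answer is $x=a$.
\end{example}

We turn first to soundness.

\begin{lemma}\label{le:sound}
\mbox{}
\begin{enumerate}
\item[(a)] If $(\forall\ov u)(B\to D)$ holds in an interpretation under a
valuation, then the Skolem symbols of $R(D;\ov u;B)$ can be interpreted so that
all its rules hold under that valuation.
\item[(b)] $\ex{\Gamma}{Q}\to(\bigwedge\Gamma\to Q)$ is valid.
\item[(c)] If $S'$ is a resolvent of $S$, then $\vars(S')\subseteq\vars(S)$ and
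$\EQ\models S'\to S$.
\item[(d)] If $\ans(S)$ is defined, then $\ans(S)\to S$ is valid.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use induction on the size of $D$. For $(\exists x)D'$, let $f(\ov u)$ be a
witness for $D'$ whenever $B$ holds, and arbitrary otherwise. The other lines in
the definition of $R$ are logical equivalences.

(b) Use induction on the size of $Q$. Only $(\forall x:G)Q'$ needs an argument.
Suppose that its expansion and $\Gamma$ hold. The first conjunct gives
$(\exists x)G$. Let $d$ be an element satisfying $G$. Interpret $c$ by $d$, and use
(a) to interpret $\ov f$ so that $R(G[c])$ holds. The second conjunct gives
$Q'[c]$, so $d$ satisfies $Q'$.

(c) In a model of $\EQ$ in which $\Gamma$ holds, so does $\Gamma^+$. By (b), each
reduction therefore implies its task in every model of $\EQ$. In each rewriting
step the new part implies the old one. All operations that form states are
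monotone, so $\EQ\models S'\to S$. No step introduces a free variable.

(d) We show by induction that $S'\theta$ is valid for each part $S'$ of $S$, where
$\theta$ is applied to the free variables of $S'$. The two sides of an equation
become identical. The cases of $\True$ and $\wedge$ are immediate. For
$(\exists y)S''$, the term $y\theta$ is a witness. For $(\forall f)S''$, the scope
test ensures that $f$ occurs in no $y\theta$ with $y$ free in this part. Hence
$((\forall f)S'')\theta\equiv(\forall f)(S''\theta)$, which is valid because
$S''\theta$ is. Thus $S\theta$ is valid, and the claim follows.
\end{proof}

\begin{theorem}[Soundness of SLD-resolution]\label{th:sound}
Let $P$ be a program and $Q$ a query. Every computed answer $E$ for $P\cup\{Q\}$
is correct and satisfies $\vars(E)\subseteq\vars(Q)$.
\end{theorem}

\begin{proof}
Parts (c) and (d) of the lemma give the claim about variables and
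$\EQ\models E\to(\forall\ov f)\ex{R(P)}{Q}$. In a model of $P^*$, choose $\ov f$ by
(a) so that $R(P)$ holds, and apply (b).
\end{proof}

\begin{theorem}[Completeness of SLD-resolution]\label{th:compl}
Let $P$ be a consistent program, for instance a plain one. Let $Q$ be a query and
$E$ a correct answer for $P\cup\{Q\}$. Then for every computation method
$\mathcal R$ there is an SLD-refutation of $P\cup\{Q\}$ via $\mathcal R$ whose
computed answer is more general than $E$. The total number of tasks reduced in it
can be bounded independently of $\mathcal R$.
\end{theorem}

For the proof we measure a state by the derivations that its tasks require. Let
$\Sigma$ be a finite set of auxiliary symbols. A \emph{$\Sigma$-term} is a ground
term over $L\cup\Sigma$. For a closed context $\Gamma$ and a closed query $Q$ over
$L\cup\Sigma$, we write $\Gamma\vdash_\Sigma Q$ if this judgement has a finite
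derivation tree built by the following rules.
\begin{enumerate}
\item[(i)] $\Gamma\vdash_\Sigma\True$ is an axiom.
\item[(ii)] Infer $\Gamma\vdash_\Sigma\alpha[\ov t]$ from
$\Gamma\vdash_\Sigma B[\ov t]$, if $(\forall\ov u)(\alpha\leftarrow B)\in\Gamma^+$
and $\ov t$ are $\Sigma$-terms substituted for $\ov u$.
\item[(iii)] With $\Gamma$ and $\Sigma$ fixed, infer $Q_1\wedge Q_2$ from both
conjuncts, $Q_1\vee Q_2$ from either disjunct, and $(\exists x)Q$ from $Q[t]$ for a
$\Sigma$-term $t$.
\item[(iv)] Infer $\Gamma\vdash_\Sigma(\forall x:G)Q$ from
\[ \Gamma\vdash_\Sigma(\exists x)G\qquad\text{and}\qquad
   \Gamma\cup R(G[c])\vdash_{\Sigma\cup\{c,\ov f\}}Q[c], \]
where $c$ and the Skolem symbols $\ov f$ of $R(G[c])$ are outside $\Sigma$.
\end{enumerate}

Now let $S$ be a state without free variables whose free auxiliary symbols lie in
$\Sigma$. We define when a natural number $n$ is an \emph{index} of $S$ over
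$\Sigma$.
\begin{enumerate}
\item Every $n$ is an index of $\True$, and of $s=t$ if $s\equiv t$. Other
equations and $\False$ have no index.
\item $\task{\Gamma}{Q}$ has index $n$ if $\Gamma\vdash_\Sigma Q$ has a derivation
with at most $n$ nodes.
\item $S_1\wedge S_2$ has index $n$ if the $S_j$ have indices $n_j$ with
$n_1+n_2\leq n$.
\item $(\exists x)S$ has index $n$ if $S[t]$ does for some $\Sigma$-term $t$.
\item $(\forall f)S$, with $f$ named outside $\Sigma$, has index $n$ if $S$ has
index $n$ over $\Sigma\cup\{f\}$.
\end{enumerate}
Any number larger than an index is again an index.

\begin{lemma}\label{le:exp}
If $\Gamma\vdash_\Sigma Q$ has a derivation with at most $n$ nodes, then
$\ex{\Gamma}{Q}$ has index $n$ over $\Sigma$.
\end{lemma}

\begin{proof}
Use induction on the size of $Q$. If the expansion is a task or $\True$, the claim
holds by definition, and $\False$ has no derivation. If $Q$ is an equation and
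$\Gamma$ is not equational, the last inference uses reflexivity, so the two sides
are identical. In the remaining cases the last inference is (iii) or (iv). Apply
the induction hypothesis to its premises, and then clauses 3--5 above.
\end{proof}

\begin{proposition}[Existence of an Index]\label{pr:index}
Let $P$ be a consistent program and $Q$ a query over $L$ with $P^*\models Q$. Let
$S_0$ be the initial state of $P\cup\{Q\}$, and let $\gamma$ substitute
$\Sigma$-terms for the free variables of $Q$. Then $S_0\gamma$ has an index over
$\Sigma$.
\end{proposition}

\begin{proposition}[Local Step]\label{pr:local}
Let $\gamma$ substitute $\Sigma$-terms for the free variables of a state $S$, and
let $S\gamma$ have index $n$ over $\Sigma$. If $\mathcal R$ selects $k$ tasks in
$S$, then $k\leq n$, and $S$ has a resolvent $S'$ via $\mathcal R$ such that
$S'\gamma$ has index $n-k$ over $\Sigma$.
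\end{proposition}

These propositions are proved in Appendices~\ref{ap:index} and~\ref{ap:local}.

\medskip
\begin{proof}[Proof of Theorem~\ref{th:compl}]
Write $E$ as in (\ref{eq:param}), so that $P^*\models Q[\ov s]$. Choose distinct
auxiliary constants $\ov c$ for the variables $\ov z$. Let $\Sigma=\{\ov c\}$, and
let $\gamma$ map $\ov x$ to $\ov s_{\ov z}[\ov c]$. Let $S_0$ be the initial state
of $P\cup\{Q\}$. Expansion commutes with substitution, so
Proposition~\ref{pr:index}, applied to $Q[\ov s]$, shows that $S_0\gamma$ has an
index $n$ over $\Sigma$. This number does not depend on $\mathcal R$.

Apply Proposition~\ref{pr:local} as long as a task remains. After at most $n$ tasks
have been reduced, we reach a state $S$ without tasks such that $S\gamma$ has an
index. Name the bound symbols of $S$ apart from one another, from $\ov x$ and from
$\Sigma$. By the definition of index, $\False$ does not occur in $S$, and $\gamma$
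extends to a ground unifier $\gamma'$ of all equations of $S$. Moreover, a bound
auxiliary symbol $f$ occurs in $y\gamma'$ only if $y$ is bound within the scope of
$(\forall f)$.

Hence the most general unifier $\theta$ exists, and $\gamma'=\theta\delta$ on the
variables of $S$ for some $\delta$. Every function symbol of $y\theta$ occurs both
in $S$ and in $y\gamma'$. So $\theta$ passes the scope test, and $\ans(S)$ is
defined.

For each $x_j\in\vars(S)$ we have $x_j\theta\delta\equiv s_j[\ov c]$, and
$x_j\theta$ is over $L$. Replace $\ov c$ by $\ov z$ in the values of $\delta$. This
gives a substitution $\delta'$ with $x_j\theta\delta'\equiv s_j$ for all these
$x_j$. Therefore $\ov x=\ov s\to\ans(S)$ is valid. By (\ref{eq:param}),
$\EQ\models E\to\ans(S)$.
\end{proof}

We close with three comments on the scope of the theorem.
\begin{enumerate}
\item For the programs and queries of \cite{Komara}, the only context is $P$, no
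quantifier $(\forall f)$ appears, and tasks may be identified with atoms. Our
reductions are then the atomic reductions of \cite{Komara}, and each step of the
Solved Form Algorithm given there is a sequence of steps (1)--(4). The last state
of a refutation is an $\mathcal E$-formula. By Lemma~\ref{le:sound}(d) it is more
general than our computed answer. Thus Theorem~\ref{th:compl} contains the
completeness theorem of \cite{Komara}. As there, all new symbols are bound, so no
global condition on renaming is needed.

\item Both restrictions on the quantifier are needed, even for plain programs.
Obstacle (a) in the Introduction shows this for existential import. For disjunction
in the range, consider
\[ p(a),\qquad r\leftarrow(\exists x)q(x),\qquad
   r\leftarrow(\forall x:p(x)\vee q(x))\,p(x). \]
Here too $r$ is a consequence, while neither body is.

\item One may also admit $\False$ as a clause, so that every Horn sentence is
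covered. Suppose that $P^*$ has a model, and obtain $P'$ by replacing these
occurrences of $\False$ by a new nullary atom $e$. Every model of $P^*$ becomes a
model of $(P')^*$ when $e$ is made false. So $e$ is false in $M_{P'}$, which is
therefore a model of $P^*$. By Proposition~\ref{pr:canon} and (\ref{eq:param}), $P$
and $P'$ have the same correct answers for queries over $L$.
\end{enumerate}

\appendix
\section{Appendix: Remaining Proofs}

\subsection{Proof of Proposition~\ref{pr:canon}}\label{ap:canon}

We use Henkin constants, but we never decide a formula that is not already
provable. A witness for a guard $G$ then has only the properties that follow from
$G$, so it can be used to test $(\forall x:G)Q$.

Extend $L$ to $L_c$ by two disjoint countably infinite sets of constants, called
\emph{parameters} and \emph{witnesses}. List the pairs $(D_n,Q_n)$ of a clause and
a query over $L_c$ with no free variable other than $x$, so that each pair occurs
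infinitely often. Choose distinct witnesses $c_0,c_1,\dots$ such that $c_n$ does
not occur in the pairs numbered $0,\dots,n$. Put $\Delta_0=P\cup\ER$,
\[ \Delta_{n+1}=\begin{cases}
\Delta_n\cup\{D_n[c_n]\}&\text{if }\Delta_n\vdash_i(\exists x)D_n,\\
\Delta_n&\text{otherwise,}\end{cases} \]
and $\Delta=\bigcup_n\Delta_n$. The constant $c_n$ occurs in none of $\Delta_n$,
$D_n$ and $Q_n$. This has two consequences.
\begin{enumerate}
\item[(H1)] If $\Delta\vdash_i F$ and $F$ contains no $c_m$ with $m\geq n$, then
$\Delta_n\vdash_i F$. Indeed, a proof uses finitely many of the later assumptions.
Existential elimination removes them one by one, starting with the last.
\item[(H2)] $\Delta\cup\EQ$ has a classical model. Take a model of $P^*$, interpret
arbitrarily the new constants other than the $c_n$, and then choose values for
$c_0,c_1,\dots$ in turn.
\end{enumerate}

For ground terms of $L_c$, put $s\sim t$ if $\Delta\vdash_i s=t$. Since
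$\ER\subseteq\Delta$, this is a congruence that respects the provability of atoms.
Let $M_P$ be the quotient of the term algebra in which exactly the provable ground
atoms are true. It satisfies axiom (a) of $\EQ$ by $\ER$. A failure of axiom (b) or
(c) would give an equation that is provable from $\Delta$ and refuted by $\EQ$,
contrary to (H2). Hence $M_P\models\EQ$.

\begin{lemma}\label{le:truth}
Let $Q$ be a closed query and $D$ a closed clause over $L_c$.
\begin{enumerate}
\item[(a)] If $M_P\models Q$, then $\Delta\vdash_i Q$.
\item[(b)] If $\Delta\vdash_i D$, then $M_P\models D$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use simultaneous induction on size. Prime formulas and propositional constants
are immediate. Every element of $M_P$ is named by a ground term.

(a) The cases of $\wedge$, $\vee$ and $\exists$ follow by the introduction rules.
Suppose that $M_P\models(\forall x:G)Q'$. Then $(\exists x)G$ is true, so it is
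provable by induction. Choose $n$ such that $(D_n,Q_n)=(G,Q')$ and
$\Delta_n\vdash_i(\exists x)G$. Then $G[c_n]\in\Delta$, so $G[c_n]$ is true by (b).
Hence $Q'[c_n]$ is true, and it is provable by (a). By (H1),
\[ \Delta_n\cup\{G[c_n]\}\vdash_i Q'[c_n]. \]
As $c_n$ does not occur in $\Delta_n$, $G$ or $Q'$, we get
$\Delta_n\vdash_i(\forall x)(G\to Q')$. Both conjuncts of $(\forall x:G)Q'$ are thus
provable.

(b) The cases of $\wedge$ and $\forall$ follow by the elimination rules. If
$Q\to D'$ is provable and $Q$ is true, then $Q$ is provable by (a). So $D'$ is
provable, and hence true. If $(\exists x)D'$ is provable, then
$D'[c_n]\in\Delta$ for some $n$, and this instance is true.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:canon}]
By Lemma~\ref{le:truth}(b), $M_P$ is a model of $P^*$. So (a) implies (b). Assume
(b), and substitute distinct parameters $\ov a$ for the free variables of $Q$.
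Lemma~\ref{le:truth}(a) and (H1) give $\Delta_0\vdash_i Q[\ov a]$. The parameters
occur neither in $\Delta_0$ nor in $Q$, so (c) follows. Finally, (c) implies (a)
because $\EQ\models\ER$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:limit}}\label{ap:limit}

\begin{proof}[Proof of Theorem~\ref{th:limit}(a)]
Let $\varphi$ be multiplicative. We claim that a formula of $K_\varphi$ holds of a
tuple in $I\times I'$ iff it holds of both projections of that tuple. This is clear
for prime formulas, and it is preserved by $\wedge$ and $\exists$.

For $(\forall x:G)F$, the direction from the factors to the product is immediate.
Conversely, suppose that it holds in the product, and let $(b,b')$ satisfy $G$. If
$d$ satisfies $G$ in $I$, then $(d,b')$ satisfies $G$, and hence $F$. So $d$
satisfies $F$ in $I$. The argument for $I'$ is symmetric.

For $\varphi[F_1,\dots,F_k]$, the induction hypothesis says that the structure
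defined by the $F_j$ on tuples from $I\times I'$ is isomorphic to the product of the
structures defined in $I$ and $I'$. Multiplicativity gives the claim.

It follows that the models of $P^*$ are closed under finite products. If each $B_i$
fails in some model of $P^*$, then all the $B_i$ fail in the product of these
models. This proves the disjunction property.

Now assume the disjunction property. Call two structures for $r_1,\dots,r_k$
\emph{similar} if they agree on all sentences whose quantifier rank is at most that
of $\varphi$. We use two standard facts, both consequences of the
Ehrenfeucht--Fra\"{\i}ss\'e theorem \cite{Hodges}: there are finitely many
similarity classes, and products of similar factors are similar. Let $n$ exceed the
number of classes.

Choose distinct predicate symbols $r^i_j$ of $L$, for $1\leq i\leq2n$ and
$1\leq j\leq k$, with $r^i_j$ of the same arity as $r_j$. An interpretation $I$
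determines structures $I_1,\dots,I_{2n}$ on its domain, where $I_i$ has the
relations $r^i_1,\dots,r^i_k$. For nonempty $X\subseteq\{1,\dots,2n\}$, let $B_X$ be
the application of $\varphi$, on tuples indexed by $X$, to the formulas
\[ F_j(\ov x,\ov y,\dots)\equiv\bigwedge_{i\in X}r^i_j(x_i,y_i,\dots). \]
Then $B_X\in K_\varphi$, and $I\models B_X$ iff $\prod_{i\in X}I_i\models\varphi$.

Any structures $M_1,\dots,M_{2n}$ can be \emph{realized} by a model $I$ of $\EQ$, in
the sense that
\[ I\models B_X\quad\text{iff}\quad\prod_{i\in X}M_i\models\varphi
   \qquad\text{for all nonempty $X$.} \]
To see this, first replace the $M_i$ by similar countable structures. Take the
algebra of ground terms of $L$ with infinitely many constants added. Map it onto
each $M_i$, and let the $r^i_j$ be the inverse images of the relations of $M_i$. The
induced maps between products are onto, and they preserve and reflect the relations.
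So they preserve and reflect sentences without equality. Below, $\mathbf 1$ is the
one-element structure in which all relations hold. It is a unit for products.

\emph{Factors.} In any $I$, two of the products $I_1\times\dots\times I_i$ with
$1\leq i\leq n$ are similar, say those for $i<j$. Omitting the factors $i+1,\dots,j$
therefore does not change the similarity class of $I_1\times\dots\times I_n$. Hence
\[ B_{\{1,\dots,n\}}\ \to\ \bigvee_{\emptyset\neq X\subsetneq\{1,\dots,n\}}B_X \]
is valid. Apply the disjunction property, with the antecedent as the only fact of
$P$. We obtain one such $X$ with $\EQ\models B_{\{1,\dots,n\}}\to B_X$. Realize a
sequence with $M$ at one position in $X$, $N$ at one position in
$\{1,\dots,n\}\setminus X$, and $\mathbf 1$ elsewhere. This shows that
$M\times N\models\varphi$ implies $M\models\varphi$. By symmetry it also implies
$N\models\varphi$.

\emph{Products.} In any $I$, two of $I_1,\dots,I_n$ are similar, say $I_i$ and $I_j$.
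Then $B_{\{j,n+i\}}$ implies $B_{\{i,n+i\}}$ in $I$. Hence
\[ \bigwedge_{\substack{1\leq i,j\leq n\\ i\neq j}}B_{\{j,n+i\}}\ \to\
   \bigvee_{1\leq i\leq n}B_{\{i,n+i\}} \]
is valid. By the disjunction property, $\EQ$ and the antecedent imply
$B_{\{l,n+l\}}$ for one fixed $l$. Suppose that $M$ and $N$ satisfy $\varphi$. So
does $\mathbf 1$, because it is a factor of $M$. Realize the sequence with $M$ at
position $l$, $N$ at position $n+l$, and $\mathbf 1$ elsewhere. Each conjunct of the
antecedent then says that one of $M$, $N$ and $\mathbf 1$ satisfies $\varphi$, so it
is true. Therefore $M\times N\models\varphi$.
\end{proof}

Part (b) combines part (a) with two known arguments. These are Palyutin's reduction
of formulas to Boolean combinations of guards and a final step due to Omarov (see
\cite[Propositions~2.9 and~2.11]{FGT}). We include both in the form we need. In the
rest of this subsection, all formulas are in $r_1,\dots,r_k$ and contain no
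equality.

For a structure $M$, let $M^\circ$ consist of the locally constant functions from
the Cantor space to $M$. A relation holds in $M^\circ$ when it holds at every point.

\begin{lemma}\label{le:power}
\mbox{}
\begin{enumerate}
\item[(a)] A guard holds of $\ov a$ in $M^\circ$ iff it holds of $\ov a(\xi)$ in $M$
for every point $\xi$.
\item[(b)] For every formula there is a Boolean combination of guards, with no
additional free variables, that is equivalent to it in all structures $M^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use induction on the guard. The tuple $\ov a$ is constant on each piece of a
finite clopen partition. For $\exists$, choose a witness on each piece. For
$(\forall x:G)G'$, the direction from the points to $M^\circ$ is then immediate.
Conversely, let it hold of $\ov a$, let $b$ satisfy $G$ in $M^\circ$, and let $d$
satisfy $G$ over $\ov a(\xi)$. Change $b$ to $d$ on the piece containing $\xi$. The
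new function satisfies $G$, and hence $G'$. So $d$ satisfies $G'$ over $\ov a(\xi)$.

(b) By induction and disjunctive normal form, it suffices to check that
\[ (\exists y)\Bigl(G\wedge\bigwedge_{i=1}^m\neg G_i\Bigr)\ \leftrightarrow\
   (\exists y)G\wedge\bigwedge_{i=1}^m\neg(\forall y:G)G_i \]
holds in $M^\circ$ for guards $G,G_1,\dots,G_m$. The left side clearly implies the
right. Suppose that the right side holds of $\ov a$, and let $b$ satisfy $G$. By (a),
there are points $\xi_i$ and elements $d_i$ that satisfy $G\wedge\neg G_i$ over
$\ov a(\xi_i)$. The Cantor space has no isolated points, so there are pairwise
disjoint nonempty clopen sets $U_i$ such that $\ov a$ has the constant value
$\ov a(\xi_i)$ on $U_i$. Change $b$ to $d_i$ on each $U_i$. By (a), the result
satisfies $G$ and none of the $G_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}(b)]
Closed guards are multiplicative, by the induction at the start of the proof of (a).
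This gives one direction.

Conversely, let $K_\varphi$ have the disjunction property, so that $\varphi$ is
multiplicative. The functions that depend only on the first $m$ bits form a
substructure of $M^\circ$ isomorphic to $M^{2^m}$, and $M^\circ$ is the union of this
chain. An existential sentence, and hence also $\varphi$, has the same truth value in
$M^\circ$ as in $M^{2^m}$ for all large $m$. By multiplicativity,
$M^\circ\models\varphi$ iff $M\models\varphi$. By Lemma~\ref{le:power}, $\varphi$ is
therefore equivalent in \emph{all} structures to a Boolean combination of closed
guards $G_1,\dots,G_l$.

Let $G$ be the conjunction of those $G_j$ that follow from $\varphi$. Let $K$ be the
product of one model of $\varphi$ and, for each remaining $j$, a model of
$\varphi\wedge\neg G_j$. Then $K\models\varphi$, and the $G_j$ true in $K$ are exactly
those that follow from $\varphi$. If $N\models G$, then $N\times K$ and $K$ agree on
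every $G_j$. Hence $N\times K\models\varphi$, and so $N\models\varphi$. Thus $\varphi$
is equivalent to $G$.
\end{proof}

\begin{example}\rm
Let $\varphi$ say that a binary relation is a preorder whose associated partial order
is an atomless Boolean algebra, possibly with one element. This sentence is
multiplicative. It is false in the two-element Boolean algebra $M$ and true in
$M^\circ$. By Lemma~\ref{le:power}(a), it is not equivalent to a guard.
\end{example}

\subsection{Proof of Proposition~\ref{pr:index}}\label{ap:index}

We pass from intuitionistic proofs to the rules (i)--(iv) through a Kripke model whose
worlds are contexts. This use of programs as worlds goes back to Miller
\cite{Miller89}.

A \emph{world} is a pair $w=(\Sigma,\Gamma)$, where $\Gamma$ is a closed context over
$L\cup\Sigma$. Worlds are ordered by inclusion in both components. Derivability
persists to larger worlds $(\Sigma',\Gamma')$. Indeed, $\Gamma\subseteq\Gamma'$ implies
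$\Gamma^+\subseteq(\Gamma')^+$, and the symbols introduced by (iv) can be renamed to
lie outside $\Sigma'$.

The domain at $w$ is the set of $\Sigma$-terms, on which function symbols act by
forming terms. For a ground prime formula, put $w\Vdash\alpha$ iff
$\Gamma\vdash_\Sigma\alpha$. By persistence this defines a Kripke model, in which $=$ is
an ordinary predicate.

\begin{lemma}\label{le:kripke}
Let $w=(\Sigma,\Gamma)$ be a world, and let all formulas be over $L\cup\Sigma$.
\begin{enumerate}
\item[(a)] If $Q$ is a closed query and $w\Vdash Q$, then $\Gamma\vdash_\Sigma Q$.
\item[(b)] Let $(\forall\ov u)(B\to D)$ be a closed clause. Suppose that
$R(D;\ov u;B)\subseteq\Gamma$, with its Skolem symbols in $\Sigma$. If $\ov t$ are
$\Sigma$-terms and $\Gamma\vdash_\Sigma B[\ov t]$, then $w\Vdash D[\ov t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use simultaneous induction on the size of $Q$ in (a) and of $D$ in (b), for all
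worlds at once.

(a) Prime formulas and propositional constants are immediate, and rule (iii) handles
$\wedge$, $\vee$ and $\exists$. Let $w\Vdash(\forall x:G)Q'$. By induction,
$\Gamma\vdash_\Sigma(\exists x)G$. Choose $c$ and $\ov f$ as in (iv), and put
\[ w'=\bigl(\Sigma\cup\{c,\ov f\},\ \Gamma\cup R(G[c])\bigr). \]
By (b), with $\ov u$ empty and $B\equiv\True$, we have $w'\Vdash G[c]$. Hence
$w'\Vdash Q'[c]$, and $Q'[c]$ is derivable at $w'$ by (a). Rule (iv) applies.

(b) The cases of $\True$ and $\wedge$ are immediate, and a prime formula is handled by
rule (ii). For $(\exists x)D'$, the induction hypothesis for $D'_x[f(\ov u)]$ shows that
$f(\ov t)$ is a witness.

For $(\forall x)D'$, take $w'\geq w$ and a term $s$ in its domain. By persistence,
$B[\ov t]$ is derivable at $w'$. The induction hypothesis for $R(D';\ov u,x;B)$ gives
$w'\Vdash D'[\ov t,s]$.

For $Q\to D'$, take $w'\geq w$ with $w'\Vdash Q[\ov t]$. By (a) and persistence,
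$(B\wedge Q)[\ov t]$ is derivable at $w'$. The induction hypothesis for
$R(D';\ov u;B\wedge Q)$ gives $w'\Vdash D'[\ov t]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:index}]
We first check that every world forces $\ER$. Suppose that a world $(\Sigma',\Gamma')$
forces the body of a ground instance of an equality rule. If $\Gamma'$ is equational,
the head is forced by Lemma~\ref{le:kripke}(a) and rule (ii). If it is not, this world
forces $s=t$ exactly when $s\equiv t$. The head is then forced because the equality
rules hold for syntactic identity.

Name the Skolem symbols $\ov f$ of $R(P)$ outside $\Sigma$, and put
$w=(\Sigma\cup\{\ov f\},R(P))$. By Lemma~\ref{le:kripke}(b), $w$ forces $P$. By
Proposition~\ref{pr:canon}, $P\cup\ER\vdash_i Q$. Soundness for Kripke models gives
$w\Vdash Q\gamma$, and Lemma~\ref{le:kripke}(a) gives
\[ R(P)\vdash_{\Sigma\cup\{\ov f\}}Q\gamma. \]
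By Lemma~\ref{le:exp}, the state $S_0\gamma\equiv(\forall\ov f)\ex{R(P)}{Q\gamma}$ has an
index over $\Sigma$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:local}}\label{ap:local}

\begin{proof}
We first show, by induction on $S$ and for all $\Sigma$ and $\gamma$, that any $k$ marked
tasks can be reduced so that the index falls by $k$. There is nothing to prove for $k=0$.

Let $S$ be a marked task $\task{\Gamma}{Q}$. Take a derivation of
$\Gamma\gamma\vdash_\Sigma Q\gamma$ with at most $n$ nodes, so that $n\geq1$. If $Q$ is a
disjunction, the last inference has a premise $Q_j\gamma$, derived with at most $n-1$
nodes. Choose the reduction $\ex{\Gamma}{Q_j}$ and apply Lemma~\ref{le:exp}.

If $Q\equiv p(\ov s)$, the last inference is (ii). Since
$(\Gamma\gamma)^+=\Gamma^+\gamma$, it comes from a rule
$(\forall\ov u)(p(\ov t)\leftarrow B)$ of $\Gamma^+$, where we may take $\ov u$ new. Thus
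$\gamma$ extends by $\Sigma$-terms for $\ov u$ to a substitution $\gamma'$ such that
$\ov s\gamma'\equiv\ov t\gamma'$ and $\Gamma\gamma\vdash_\Sigma B\gamma'$ has a derivation
with at most $n-1$ nodes. By Lemma~\ref{le:exp}, the $\gamma$-instance of the reduction
$(\exists\ov u)(\ov s=\ov t\wedge\ex{\Gamma}{B})$ has index $n-1$.

For a conjunction, treat the conjuncts separately and add their indices. For
$(\exists x)S_1$, extend $\gamma$ by the witness from the definition of index. For
$(\forall f)S_1$, name $f$ outside $\Sigma$ and pass to $\Sigma\cup\{f\}$. This completes
the induction.

It remains to check that rewriting preserves the indices of closed instances. Indices are
defined by recursion on parts, so it suffices to consider the rewritten part. In (1), the
old equation holds as an identity of ground terms iff the new ones do. In (2), no closed
instance of the old part has an index. In (3), an instance with an index gives $x$ and $t$
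the same ground value, so the corresponding instances of $S$ and $S_x[t]$ coincide. The
laws in (4) follow from clauses 1, 3 and 4 in the definition of index and from the
existence of a $\Sigma$-term. Hence, whatever steps $\mathcal R$ applies, the resolvent
$S'$ is such that $S'\gamma$ has index $n-k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{vD} D. van Dalen. \emph{Logic and Structure}. 4th edition, Springer, 2004.

\bibitem{FGT} I. Farah, K. Gannon and P. Touchard. Coordinate recognition: general
theory, groups, and other surprises. arXiv:2506.13673, version of September 2026.

\bibitem{Hodges} W. Hodges. \emph{Model Theory}. Cambridge University Press, 1993.

\bibitem{JPWZ} J. C. Jung, F. Papacchini, F. Wolter and M. Zakharyaschev. Model
comparison games for Horn description logics. In \emph{LICS 2019}. arXiv:1904.06919.

\bibitem{Komara} J. Komara. Existentially quantified systems of equations as an implicit
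representation of answers in logic programming. Technical report TR mff-ii-11-1992,
reprinted as arXiv:2207.09142.

\bibitem{LNR} J. Leach, S. Nieva and M. Rodr\'{\i}guez-Artalejo. Constraint logic
programming with hereditary Harrop formulas. \emph{Theory and Practice of Logic
Programming} 1, 2001. arXiv:cs/0404053.

\bibitem{LT} J. W. Lloyd and R. W. Topor. Making Prolog more expressive.
\emph{Journal of Logic Programming} 1, 1984.

\bibitem{Maher} M. J. Maher. Logic semantics for a class of committed-choice programs.
In \emph{ICLP 1987}.

\bibitem{Miller89} D. Miller. A logical analysis of modules in logic programming.
\emph{Journal of Logic Programming} 6, 1989.

\bibitem{Miller92} D. Miller. Unification under a mixed prefix. \emph{Journal of Symbolic
Computation} 14, 1992.

\bibitem{MNPS} D. Miller, G. Nadathur, F. Pfenning and A. Scedrov. Uniform proofs as a
foundation for logic programming. \emph{Annals of Pure and Applied Logic} 51, 1991.

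\bibitem{Nad93} G. Nadathur. A proof procedure for the logic of hereditary Harrop
formulas. \emph{Journal of Automated Reasoning} 11, 1993.

\bibitem{Nad00} G. Nadathur. Correspondences between classical, intuitionistic and uniform
provability. \emph{Theoretical Computer Science} 232, 2000. Theorem numbers refer to
arXiv:cs/9809015.

\bibitem{Negri} S. Negri. Glivenko sequent classes in the light of structural proof
theory. \emph{Archive for Mathematical Logic} 55, 2016.

\bibitem{NNS} L. A. Nguyen, T.-B.-L. Nguyen and A. Sza{\l}as. Horn-DL: an expressive Horn
description logic with PTime data complexity. In \emph{Web Reasoning and Rule Systems},
2013.

\bibitem{Orevkov} V. P. Orevkov. On Glivenko sequent classes. \emph{Proceedings of the
Steklov Institute of Mathematics} 98, 1968.

\bibitem{Palyutin} E. A. Palyutin. Categorical Horn classes, I. \emph{Algebra and Logic}
19, 1980.

\end{thebibliography}

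\end{document}
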